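# On the length of the path generated by the proximal point algorithm for the monotone complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the proximal point algorithm (PPA) can travel on a solvable monotone complementarity problem in $\Re^n$, $n\ge2$, when no error bound is available. Suppose that the subproblems are solved exactly, with arbitrary regularization parameters $c_k>0$. We show that the worst-case ratio of the path length to the initial distance from the solution set equals

$$\sup_{k\ge1}\frac{\sum_{j<k}c_j^{-1}}{\big(\sum_{j<k}c_j^{-2}\big)^{1/2}}$$

up to a factor depending only on $n$. If this supremum is infinite, the path has infinite length for some smooth problem in two variables. For $c_k=\alpha^k$ with $0<\alpha<1$, the ratio is of order $(1-\alpha)^{-1/2}$, and the length remains finite under summable errors. The upper bounds hold for every maximal monotone operator on $\Re^n$ that has a zero.

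## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

We take $F$ to be continuous and monotone, and the solution set $X$ to be nonempty. The PPA passes from $x^k$ to the solution of NCP($F^k$), where $F^k(x)=F(x)+c_k(x-x^k)$ and $c_k>0$.

Yamashita, Dan and Fukushima [14] use this algorithm to identify the degenerate indices at its limit $x^*$. Their key estimate of $\|x^k-x^*\|$, in [14, Lemma 3.6], is obtained by adding up the lengths of all remaining steps. They assume a local error bound and choose $c_k=\alpha^k$. In their proof the error bound makes the sum converge, while the choice of $c_k$ costs a factor $\alpha^{-k}$. This raises the following question. *Can the parameters alone force the path to have finite length, and how long can the path be for given parameters?*

Three kinds of results on the length are known. First, an error bound gives linear or superlinear convergence for suitable parameters [8, 11], and hence finite length, with constants that depend on the problem. Second, the squares of the step lengths are always summable [3, 11]. This bounds the length of $K$ steps by $\sqrt K\,\mathrm{dist}\{x^0,X\}$, which says nothing about the whole path. Third, for convex minimization, Daniilidis, David, Durand-Cartagena and Lemenant [4] bounded the length by a dimensional constant times $\mathrm{dist}\{x^0,X\}$, whatever the parameters. They built on an idea of Manselli and Pucci [9], and their result has been extended to other methods of convex optimization [1, 7]. It rests on the self-contractedness of the iterates, which fails for nonsymmetric problems as simple as a plane rotation. We know of no published bound on the whole path for general monotone problems.

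To state our answer, put

$$t_k:=\frac1{c_k},\qquad S_k:=\sum_{j<k}t_j,\qquad Q_k:=\Big(\sum_{j<k}t_j^2\Big)^{1/2},\qquad \Lambda_K:=\max_{1\le k\le K}\frac{S_k}{Q_k},$$

and $\Lambda_\infty:=\sup_K\Lambda_K$. Note that $1\le\Lambda_K\le\sqrt K$. For the exact PPA we prove

$$\sum_{k<K}\|x^{k+1}-x^k\|\le C_n\Lambda_K\,\mathrm{dist}\{x^0,X\}.$$

For $n\ge2$ and every parameter sequence, a plane rotation attains this bound up to the constant. Rotations are known to be extremal for the residual when $c_k$ is constant [6], but that result is independent of the dimension. The present bound has no dimension-free version.

We also show that the exact PPA has finite length on every solvable monotone problem if and only if $\Lambda_\infty<\infty$. For nonincreasing parameters, this means that $c_k$ is halved within a bounded number of iterations. Thus $c_k=\alpha^k$ always gives finite length, whereas constant or polynomially decreasing parameters do not.

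Section 2 collects the tools. Section 3 proves the upper bound, and Section 4 shows that it is sharp. Section 5 applies it to the inexact algorithm of [14].

## 2 Preliminaries

Let $T$ be a maximal monotone operator on $\Re^n$ with $X:=T^{-1}(0)\ne\emptyset$. The problem NCP($F$) is the case where $T$ is the sum of $F$ and the normal cone mapping of $\Re^n_+$. For $t>0$, the resolvent $J_t:=(I+tT)^{-1}$ is single-valued, is defined everywhere, and satisfies [11]

$$\|J_tx-J_ty\|^2+\|(x-J_tx)-(y-J_ty)\|^2\le\|x-y\|^2. \tag{2.1}$$

The solution of NCP($F^k$) is $J_{t_k}x^k$, so the algorithm reads as follows.

**Exact PPA.** Choose $x^0\in\Re^n$, and set $x^{k+1}:=J_{t_k}x^k$ for $k=0,1,\dots$.

We need one geometric notion, introduced in [5], and one theorem about it.

**Definition 2.1** *Points $A_0,\dots,A_m$ are self-contracted with respect to a norm $|\cdot|$ if $|A_q-A_r|\le|A_p-A_r|$ whenever $p\le q\le r$.*

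**Theorem 2.2** [13, Theorem 3.1] *For every norm on $\Re^d$ there is a constant $C$ such that every finite sequence that is self-contracted with respect to this norm satisfies*

$$\sum_{p<m}\|A_{p+1}-A_p\|\le C\|A_m-A_0\|,$$

*where $\|\cdot\|$ is the Euclidean norm.*

To cover errors as well, we consider sequences

$$z^{k+1}=J_{t_k}(z^k+e^k) \tag{2.2}$$

and write

$$\Delta^k:=z^k+e^k-z^{k+1},\qquad d_k:=\|\Delta^k\|,\qquad v^{k+1}:=\Delta^k/t_k\in T(z^{k+1}).$$

The exact PPA is the case $e^k=0$, $z^k=x^k$. The next two lemmas are of a standard kind; compare [3].

**Lemma 2.3** *Let $\{z^k\}$ satisfy (2.2), let $w\in\Re^n$, and let $u^{k+1}=J_{t_k}(u^k+t_kw)$ for $k\ge a$. Then, for $b\ge a$,*

$$\Big(\|z^b-u^b\|^2+\sum_{k=a}^{b-1}\|\Delta^k-(u^k-u^{k+1})\|^2\Big)^{1/2}\le\|z^a-u^a\|+\sum_{k=a}^{b-1}\big(\|e^k\|+2t_k\|w\|\big). \tag{2.3}$$

*In particular, if $w\in T(y)$, then*

$$\Big(\|z^b-y\|^2+\sum_{k=a}^{b-1}d_k^2\Big)^{1/2}\le\|z^a-y\|+\sum_{k=a}^{b-1}\big(\|e^k\|+2t_k\|w\|\big). \tag{2.4}$$

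**Proof.** By (2.1), the vector

$$\big(z^{k+1}-u^{k+1},\ \Delta^k-(u^k-u^{k+1})-t_kw\big)\in\Re^{2n}$$

has norm at most $\|z^k-u^k\|+\|e^k\|+t_k\|w\|$. Deleting the term $t_kw$ changes its norm by at most $t_k\|w\|$. This proves (2.3) for one step. The general case follows by induction, since $((A+\eta)^2+B^2)^{1/2}\le(A^2+B^2)^{1/2}+\eta$ for $\eta\ge0$. If $w\in T(y)$, we may take $u^k\equiv y$, which gives (2.4). □

Observe that $\{u^k\}$ is an exact PPA sequence for the operator $T-w$.

**Lemma 2.4** *The exact PPA has the following properties.*

*(i) $\|v^{k+1}\|\le\|w\|$ for all $w\in T(x^k)$. In particular, $s_k:=\|v^k\|$, $k\ge1$, is nonincreasing.*

*(ii) If $w\in T(y)$, then $\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2t_k\langle w,x^{k+1}-y\rangle$.*

**Proof.** For (i), monotonicity gives $\langle w-v^{k+1},t_kv^{k+1}\rangle\ge0$. For (ii), expand $\|x^k-y\|^2=\|x^{k+1}-y+t_kv^{k+1}\|^2$ and use $\langle v^{k+1}-w,x^{k+1}-y\rangle\ge0$. □

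## 3 Length of the path

Our main result is the following.

**Theorem 3.1** *For each $n$ there is a constant $C_n$ with the following property. For every maximal monotone $T$ on $\Re^n$ with $X\neq\emptyset$, all positive parameters, every $x^0$ and every $K\ge1$, the exact PPA satisfies*

$$\sum_{k<K}\|x^{k+1}-x^k\|\le C_n\Lambda_K\,\mathrm{dist}\{x^0,X\}.$$

The argument has two parts. By (2.4), the distance to a point $y$ can increase only slowly if $T(y)$ contains a short vector. Much later iterates are such points, so a sparse subsequence is almost self-contracted. This confines successive portions of the path to balls whose radii have a bounded sum. By itself it would give a bound of order $\Lambda_K\sqrt{\log(2\Lambda_K)}$.

To remove the logarithm, we look inside one ball. Long stretches that are traversed at very different speeds turn out to contain almost orthogonal chords, and $\Re^n$ has room for only $n$ of these.

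We prepare the proof with four lemmas. The first allows errors, because it is used again in Section 5. Its device of recording the accumulated error in an extra coordinate is borrowed from work of Sarkar and Sinha [12] on online convex optimization.

**Lemma 3.2** *Let $\{z^k\}$ satisfy (2.2), and let $0=a_0<a_1<\dots<a_P$. Put $y^p:=z^{a_p}$ for $0\le p\le P$ and $w^p:=v^{a_p}$ for $1\le p\le P$. Let $y^{P+1}$ be the point of $X$ nearest to $z^0$, and let $w^{P+1}:=0$. For $0\le p<P$, define*

$$\eta_p:=\sum_{k=a_p}^{a_{p+1}-1}\Big(\|e^k\|+2t_k\max_{p+2\le r\le P+1}\|w^r\|\Big),\qquad \rho_p:=\|y^p-y^{p+2}\|+\eta_p.$$

*Then*

$$\|z^k-y^{p+2}\|\le\rho_p\quad(a_p\le k\le a_{p+1}),\qquad \sum_{k=a_p}^{a_{p+1}-1}d_k^2\le\rho_p^2. \tag{3.1}$$

*Moreover, there is a constant $\kappa_n\ge1$, depending only on $n$, such that*

$$\sum_{p<P}\rho_p\le\kappa_n\Big(\mathrm{dist}\{z^0,X\}+\sum_{p<P}\eta_p\Big). \tag{3.2}$$

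**Proof.** Inequality (2.4) gives (3.1), and also

$$\|y^{p+1}-y^r\|\le\|y^p-y^r\|+\eta_p\qquad(p+2\le r\le P+1).$$

Put $\eta_P:=0$ and $A_p:=(y^p,\sum_{j<p}\eta_j)\in\Re^{n+1}$ for $0\le p\le P+1$. In the norm $|(y,\eta)|:=\|y\|+|\eta|$, the last inequality says that $|A_{p+1}-A_r|\le|A_p-A_r|$. This is trivially true for $r=p+1$ as well, so the points $A_p$ are self-contracted. Theorem 2.2 yields

$$\sum_{p\le P}\|y^{p+1}-y^p\|\le C\Big(\mathrm{dist}\{z^0,X\}+\sum_{p<P}\eta_p\Big).$$

By the triangle inequality, (3.2) holds with $\kappa_n=2C+1$. □

In the rest of this section the PPA is exact. The next lemma says that if the residual $s_j$ is still large at a later iteration, then the iterates cannot stay close to $x^k$ for long.

**Lemma 3.3** *Let $\tau>0$ and $j,b>k$ satisfy $Q_j^2-Q_k^2\ge\tau^2/4$ and $S_b-S_k\ge\tau$. Then*

$$\max_{k<l\le b}\|x^l-x^k\|\ge\frac{\tau s_j}6.$$

**Proof.** Put $y:=J_\tau x^k$, $r:=\|x^k-y\|$ and $w:=(x^k-y)/\tau\in T(y)$. Let $u^k:=y$ and $u^{l+1}:=J_{t_l}u^l$ for $l\ge k$. By Lemma 2.4 (i),

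$$\|u^l-u^{l+1}\|\le t_lr/\tau,\qquad d_l\ge t_ls_j\qquad(k\le l<j).$$

Applying (2.3) to these two exact sequences gives

$$\max\{s_j-r/\tau,0\}\,(Q_j^2-Q_k^2)^{1/2}\le r.$$

Hence $s_j\le3r/\tau$, and it suffices to show that the maximum in the statement is at least $r/2$.

Suppose that it is smaller. Then $r>0$ and $\langle w,x^l-y\rangle>r^2/(2\tau)$ for $k<l\le b$. Summing Lemma 2.4 (ii), we obtain

$$\|x^b-y\|^2<r^2-(S_b-S_k)r^2/\tau\le0,$$

which is impossible. □

The second half of this proof is a discrete form of the classical comparison between resolvents and semigroups; see [2].

We now decompose the path. Fix $K$. The parameters $t_k$ with $k\ge K$ do not affect the assertion of Theorem 3.1, so we redefine them recursively by $t_k:=S_k$. Then $Q_k\to\infty$, and $S_{k+1}=2t_k\le2Q_{k+1}$ for $k\ge K$. With $\Lambda:=\max\{\Lambda_K,8\kappa_n\}$ we therefore have

$$S_k\le\Lambda Q_k\quad\text{for all }k,\qquad \Lambda\le8\kappa_n\Lambda_K. \tag{3.3}$$

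Step $k$ leads from $x^k$ to $x^{k+1}$. We call $t_k$ its *duration*, and its length is $d_k=t_ks_{k+1}$.

**Blocks.** Define

$$k_0:=0,\qquad k_{i+1}:=\min\{k>k_i\mid Q_k\ge2Q_{k_i}\},\qquad q_i:=Q_{k_i}.$$

Block $i$ consists of the steps $k_i\le k<k_{i+1}$. Its *body* consists of all these steps except the last. Let $D_i^2$ be the sum of $d_k^2$ over the block, and let $\ell_i$ and $\sigma_i$ be the total length and total duration of the body. The whole block has length at most $\ell_i+D_i$, and $\ell_0=0$.

For $i\ge1$, put $g_i:=q_is_{k_i}$. Every point $x^k$ of the body has $Q_k<2q_i$, so $\sigma_i\le2\Lambda q_i$ by (3.3). Since $s_k$ is nonincreasing, we also have $D_{i-1}^2\ge(q_i^2-q_{i-1}^2)s_{k_i}^2\ge\frac34g_i^2$. Consequently,

$$g_i\le2D_{i-1},\qquad \ell_i\le\frac{\sigma_ig_i}{q_i}\le2\Lambda g_i\qquad(i\ge1). \tag{3.4}$$

**Groups.** Define

$$i_0:=0,\qquad i_{p+1}:=\min\{i>i_p\mid q_i\ge\Lambda^2q_{i_p}\},\qquad a_p:=k_{i_p}.$$

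Group $p$ consists of the blocks $i_p\le i<i_{p+1}$. As $q_{i+1}\ge2q_i$, it has at most $m:=1+2\log_2\Lambda$ blocks. Choose $P$ with $a_P\ge K$, and let $\eta_p$ and $\rho_p$ be as in Lemma 3.2.

**Lemma 3.4** *We have $\sum_{p<P}\rho_p\le2\kappa_n\,\mathrm{dist}\{x^0,X\}$.*

**Proof.** By definition, $\eta_{P-1}=0$. For $p\le P-2$, Lemma 2.4 (i) and (3.3) give

$$\eta_p\le2S_{a_{p+1}}s_{a_{p+2}}\le2\Lambda\frac{q_{i_{p+1}}}{q_{i_{p+2}}}\,g_{i_{p+2}}\le\frac2\Lambda g_{i_{p+2}}\le\frac4\Lambda\rho_{p+1}.$$

The last inequality follows from (3.4) and (3.1), because block $i_{p+2}-1$ belongs to group $p+1$. Substitute this into (3.2) and use $4\kappa_n/\Lambda\le1/2$. □

The following lemma is the central step.

**Lemma 3.5** *Let $p<P$, suppose that $\rho:=\rho_p>0$, and put $I:=\{i\mid i_p<i<i_{p+1}\}$. If $30n\Lambda^{-1/6}\le\theta\le4$, then*

$$\#\{i\in I\mid\ell_i\ge\theta\Lambda\rho\}\le(2n+8)\log_2\frac{6000n^2}{\theta^2}.$$

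**Proof.** Let $W=2^h$ be the least power of two with $W\ge3000n^2/\theta^2$. Then $h\ge2$ and $W<6000n^2/\theta^2$. The lower bound on $\theta$ gives

$$4W\le\theta\sqrt\Lambda. \tag{3.5}$$

Call $i\in I$ *long* if $\ell_i\ge\theta\Lambda\rho$. By (3.1) and (3.4),

$$g_i\le2\rho\quad(i\in I),\qquad g_i\ge\theta\rho/2\quad(i\text{ long}). \tag{3.6}$$

Suppose that there are more than $(2n+8)h$ long indices. Select $2n+8$ of them with successive differences at least $h$, and join them in increasing order into $n+4$ disjoint pairs $(i,i')$, $i<i'$. The product of the ratios $q_{i'}/q_i$ is less than $\Lambda^2$, so at most three of the ratios exceed $\sqrt\Lambda$. Keep $n+1$ pairs with $q_{i'}\le\sqrt\Lambda\,q_i$, and number them $0,\dots,n$ in increasing order.

*Each pair supplies many chords.* Consider a retained pair $(i,i')$ and put $\tau:=q_{i'}$. By (3.4)–(3.6),

$$\sigma_i\ge\frac{\ell_iq_i}{g_i}\ge\frac{\theta\Lambda q_i}2\ge\frac{\theta\sqrt\Lambda\,\tau}2\ge2W\tau.$$

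Every step of the body of block $i$ has duration $t_k\le Q_{k+1}<2q_i\le\tau/2$. The body therefore contains $W$ consecutive runs of steps, called *windows*, each of duration between $\tau$ and $2\tau$.

If a window starts at $x^k$, then $Q_k<\tau/2$. Thus Lemma 3.3 applies with $j=k_{i'}$, and the window contains a point $x^l$ with

$$\|x^l-x^k\|\ge\frac{g_{i'}}6\ge\frac{\theta\rho}{12}. \tag{3.7}$$

*The chords can be chosen almost orthogonal.* We choose one such chord $\xi_\nu=x^l-x^k$ from each pair, in the order $\nu=n,n-1,\dots,0$. Let $(i,i')$ be pair $\nu$, with $\tau$ and the windows as above. Let $Z$ be the set of endpoints of the chords already chosen, so that $\#Z\le2n$.

Each $z\in Z$ lies in the body of a block $i''\in I$ with $i''\ge i'+h$. Hence $T(z)$ contains a vector of norm at most

$$g_{i''}/q_{i''}\le2\rho/(W\tau).$$

By (3.1), any two points of the group are within $2\rho$ of each other. Lemma 2.4 (ii) now shows that

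$$\varphi_z(k):=\|x^k-z\|^2-\frac{8\rho^2}{W\tau}S_k$$

is nonincreasing along the body of block $i$. The $W$ windows have total duration at most $2W\tau$, so $\varphi_z$ decreases over them by at most $4\rho^2+16\rho^2=20\rho^2$.

It follows that there is a window over which $\sum_{z\in Z}\varphi_z$ decreases by at most $40n\rho^2/W$. In this window take a chord $\xi_\nu=x^l-x^k$ satisfying (3.7). For a previously chosen chord $\xi_\mu=z'-z$ we have the identity

$$2\langle\xi_\nu,\xi_\mu\rangle=\big(\varphi_z(l)-\varphi_z(k)\big)-\big(\varphi_{z'}(l)-\varphi_{z'}(k)\big).$$

Both brackets lie in $[-40n\rho^2/W,\,0]$. Therefore

$$|\langle\xi_\nu,\xi_\mu\rangle|\le\frac{20n\rho^2}W\le\frac{\theta^2\rho^2}{150n}.$$

On the other hand, $\|\xi_\nu\|^2\ge\theta^2\rho^2/144$ by (3.7). The Gram matrix of $\xi_0,\dots,\xi_n$ is thus strictly diagonally dominant. This gives $n+1$ linearly independent vectors in $\Re^n$, a contradiction. □

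**Proof of Theorem 3.1.** Fix $p<P$ with $\rho_p>0$, and let $I$ be as in Lemma 3.5. By (3.1) and (3.4), $\ell_i\le4\Lambda\rho_p$ for $i\in I$. Using $\#I\le m$ for $\theta<30n\Lambda^{-1/6}$ and Lemma 3.5 for the remaining $\theta$, we obtain

$$\begin{aligned}\sum_{i\in I}\ell_i&=\Lambda\rho_p\int_0^4\#\{i\in I\mid\ell_i\ge\theta\Lambda\rho_p\}\,d\theta\\ &\le\Lambda\rho_p\Big(30nm\Lambda^{-1/6}+(2n+8)\int_0^4\log_2\frac{6000n^2}{\theta^2}\,d\theta\Big)\le\gamma_n\Lambda\rho_p.\end{aligned}$$

Here $\gamma_n$ depends only on $n$, because $(1+2\log_2\Lambda)\Lambda^{-1/6}$ is bounded for $\Lambda\ge1$. If $\rho_p=0$, the same bound follows from (3.1).

The first block of a group $p\ge1$ satisfies $\ell_{i_p}\le4\Lambda\rho_{p-1}$, by (3.4) and (3.1). The sum of $D_i$ over group $p$ is at most $\sqrt m\,\rho_p\le\Lambda\rho_p$, by (3.1) and the Cauchy–Schwarz inequality. Adding these contributions and applying Lemma 3.4 and (3.3), we conclude that

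$$\sum_{k<K}d_k\le(\gamma_n+5)\Lambda\sum_{p<P}\rho_p\le16(\gamma_n+5)\kappa_n^2\,\Lambda_K\,\mathrm{dist}\{x^0,X\}.\qquad\square$$

## 4 Lower bounds

We identify $\Re^2$ with the complex plane, with imaginary unit $\mathrm i$. Our examples have the form

$$F(x)=G(x-\bar x),\qquad \bar x=(2,2)^T,\qquad x^0=(3,2)^T,$$

where $G$ is continuous and monotone and vanishes exactly at $0$.

For such $F$, the only solution of NCP($F$) is $\bar x$. Indeed, a solution $x$ satisfies $0\le F(x)^T(x-\bar x)=-F(x)^T\bar x$, which forces $F(x)=0$. Moreover, the sequence defined by

$$u^0=1,\qquad u^k=u^{k+1}+t_kG(u^{k+1}) \tag{4.1}$$

stays in the unit disc, by (2.1). Hence $x^k=\bar x+u^k$ is positive and is the exact PPA sequence for NCP($F$). Examples with $n>2$ are obtained by appending coordinates with $F_j(x)=x_j$ and $x_j^0=0$.

**Theorem 4.1** *For all positive parameters and every $K$, there is a monotone linear complementarity problem in $\Re^2$ with $\mathrm{dist}\{x^0,X\}=1$ on which the first $K$ steps of the exact PPA have total length at least $\frac35\Lambda_K$.*

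**Proof.** Choose $j\le K$ with $S_j/Q_j=\Lambda_K$, and let $G(u):=\mathrm iu/Q_j$. For $k\le j$,

$$|u^k|^2=\prod_{l<k}(1+t_l^2/Q_j^2)^{-1}\ge\exp(-1)>(3/5)^2.$$

Thus $\sum_{k<j}d_k=\sum_{k<j}t_k|u^{k+1}|/Q_j\ge\frac35\Lambda_K$. □

The rotation in this proof depends on $K$. When $\Lambda_\infty=\infty$, infinitely many rotations can be combined in one problem.

**Theorem 4.2** *If $\Lambda_\infty=\infty$, there is a monotone, Lipschitz continuous, $C^\infty$ mapping $F:\Re^2\to\Re^2$ such that NCP($F$) has a unique solution, and the exact PPA started at $(3,2)^T$ converges to it along a path of infinite length.*

**Proof.** Take a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $0\le\psi'\le2$. With $r=|u|$, let

$$G_0(u):=4\psi(r)\frac ur+\mathrm i\,\psi(r)^2u,\qquad G_0(0):=0.$$

This mapping is smooth, and each of its derivatives of positive order is bounded. In the polar frame, the symmetric part of its Jacobian is

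$$\begin{pmatrix}4\psi'&r\psi\psi'\\ r\psi\psi'&4\psi/r\end{pmatrix}.$$

The diagonal entries are nonnegative. So is the determinant $(\psi\psi'/r)(16-r^3\psi\psi')$, since $\psi'=0$ for $r\ge2$. Hence $G_0$ is monotone.

Put $\delta_0=\omega_0:=1$ and $\delta_j:=\delta_{j-1}^2/(128j)$ for $j\ge1$. Since $\Lambda_\infty=\infty$ and $Q_k\ge t_0$ for $k\ge1$, we can successively choose $K_j$ so that

$$\frac{S_{K_j}}{Q_{K_j}}\ge\frac{8j}{\delta_{j-1}},\qquad \omega_j:=\frac{2j}{\delta_{j-1}S_{K_j}}\le\min\Big\{\delta_j^{\,j},\frac{\omega_{j-1}}2\Big\}.$$

Define

$$G(u):=\sum_{j\ge1}\omega_j\delta_jG_0(u/\delta_j).$$

Every term vanishes at $0$. The derivatives of order $l\ge1$ of the $j$th term are $O(\omega_j\delta_j^{1-l})$, which is summable in $j$. Thus $G$ is $C^\infty$, Lipschitz continuous and monotone. It has the form $G(u)=A(r)u/r+\mathrm iB(r)u$, where

$$A(r)=4\sum_{j\ge1}\omega_j\delta_j\psi(r/\delta_j),\qquad B(r)=\sum_{j\ge1}\omega_j\psi(r/\delta_j)^2.$$

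The function $A$ is nondecreasing and is positive for $r>0$, so $G$ vanishes only at $0$. With $r_k:=|u^k|$, (4.1) gives $r_k\ge r_{k+1}+t_kA(r_{k+1})$. Since $S_k\to\infty$, it follows that $r_k\to0$.

Now fix $j\ge1$ and write $\delta:=\delta_{j-1}$. For $r\le\delta$ the terms with index less than $j$ vanish, so $A(r)\le8\omega_j\delta_j$ and $B(r)\le2\omega_j$. By (4.1),

$$r_k\le r_{k+1}\big(1+t_k^2B(r_{k+1})^2\big)^{1/2}+t_kA(r_{k+1}).$$

If $r_{k+1}\le\delta$, this yields

$$\min\{r_k,\delta\}-\min\{r_{k+1},\delta\}\le2\delta\omega_j^2t_k^2+8\omega_j\delta_jt_k.$$

If $r_{k+1}>\delta$, the same inequality is trivial. We sum it, using $r_0=1\ge\delta$, $\omega_jQ_{K_j}\le1/4$ and $8\omega_j\delta_jS_{K_j}=\delta/8$. The result is $r_k\ge3\delta/4\ge2\delta_j$ for all $k\le K_j$. For these $k$ we have $B(r_k)\ge\omega_j$, and therefore

$$\sum_{k<K_j}d_k\ge\sum_{k<K_j}t_kB(r_{k+1})r_{k+1}\ge\frac34\delta\,\omega_jS_{K_j}=\frac{3j}2.$$

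As $j$ is arbitrary, the length is infinite. □

**Corollary 4.3** *Let $n\ge2$, and fix the parameters $c_k>0$.*

*(i) The exact PPA has finite length for every solvable NCP($F$) in $\Re^n$ with continuous monotone $F$, and every initial point, if and only if $\Lambda_\infty<\infty$.*

*(ii) If $\{c_k\}$ is nonincreasing, this holds if and only if there is an integer $N\ge1$ with $c_{k+N}\le c_k/2$ for all $k$. For the least such $N$,*

$$\sqrt{N/2}\le\Lambda_\infty\le2\sqrt N.$$

*(iii) If $c_k=c_0\alpha^k$ with $0<\alpha<1$, then $\Lambda_\infty=\sqrt{(1+\alpha)/(1-\alpha)}$.*

**Proof.** Part (i) follows from Theorems 3.1 and 4.2.

For (ii), suppose first that $t_{k+N}\ge2t_k$ for all $k$. Then $S_k$ is at most twice the sum of its last $\min\{k,N\}$ terms, so $S_k\le2\sqrt N\,Q_k$.

Next suppose that $c_{k+M-1}>c_k/2$ for some $k$ and some $M\ge1$. Since $\{t_k\}$ is nondecreasing, $Q_{k+M}^2\le2t_kS_{k+M}$ and $S_{k+M}\ge Mt_k$. Hence $\Lambda_\infty^2\ge M/2$. This applies to $M=N$ when $N$ is least, and to every $M$ when no $N$ exists.

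Part (iii) follows from the identity

$$\frac{S_k^2}{Q_k^2}=\frac{1+\alpha}{1-\alpha}\cdot\frac{1-\alpha^k}{1+\alpha^k}.\qquad\square$$

**Remark 4.4** The constant $C_n$ must grow with $n$. Take $c_k=2^{-k}$, $F_j(x)=\omega_jx_j$ and $x^0=(1,\dots,1)^T$. Choose $\omega_1,\omega_2,\dots>0$ successively so small that coordinate $j+1$ is still above $3/4$ when coordinate $j$ first falls below $1/4$. The path then has length at least $n/2$, while $\mathrm{dist}\{x^0,X\}=\sqrt n$ and $\Lambda_\infty=\sqrt3$. We do not determine the best order of $C_n$.

## 5 Application

The algorithm of [14] uses geometric parameters and solves its subproblems approximately. We first extend Theorem 3.1 to this situation.

**Theorem 5.1** *Let $T$ be maximal monotone on $\Re^n$ with $X\neq\emptyset$, and let $c_k=c_0\alpha^k$ with $0<\alpha<1$. If $\|x^{k+1}-J_{t_k}x^k\|\le\varepsilon_k$ for all $k$, then*

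$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac{B_n}{\sqrt{1-\alpha}}\,\mathrm{dist}\{x^0,X\}+B_{n,\alpha}\sum_{k=0}^\infty\varepsilon_k,$$

*where $B_n$ depends only on $n$, and $B_{n,\alpha}$ only on $n$ and $\alpha$.*

**Proof.** Put $z^0:=x^0$, $z^{k+1}:=J_{t_k}x^k$ and $e^k:=x^k-z^k$. Then (2.2) holds, and $\sum_k\|e^k\|\le E:=\sum_k\varepsilon_k$. We use Lemma 3.2 with $a_p=pM$, where the integer $M$ is chosen below and $P$ is arbitrary. Write

$$\ell:=\sum_{k<a_P}d_k,\qquad \Gamma:=C_n\sqrt{2/(1-\alpha)}.$$

For $p<P$, let $\{u^k\}_{k\ge a_p}$ be the exact PPA sequence for $T-w^{p+2}$ that starts at $u^{a_p}=y^p$. This operator has the zero $y^{p+2}$. By Theorem 3.1 and Corollary 4.3 (iii), the sequence has length at most $\Gamma\rho_p$. From (2.3) and the Cauchy–Schwarz inequality we get

$$\sum_{k=a_p}^{a_{p+1}-1}d_k\le\Gamma\rho_p+\sqrt M\,\eta_p.$$

Summing over $p$ and using (3.2) gives

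$$\ell\le\Gamma\kappa_n\,\mathrm{dist}\{x^0,X\}+(\Gamma\kappa_n+\sqrt M)\sum_{p<P}\eta_p. \tag{5.1}$$

For $k<a_{p+1}$ and $p+2\le r\le P$, we have

$$t_k\|w^r\|=\frac{t_k}{t_{a_r-1}}\,d_{a_r-1}\le\alpha^{(r-p-1)M}d_{a_r-1}.$$

Bounding the maximum in the definition of $\eta_p$ by a sum, we obtain

$$\sum_{p<P}\eta_p\le E+\frac{2M\alpha^M}{1-\alpha^M}\,\ell.$$

Choose $M=M(n,\alpha)$ so large that $(\Gamma\kappa_n+\sqrt M)\,2M\alpha^M/(1-\alpha^M)\le1/2$. Then (5.1) yields

$$\ell\le2\Gamma\kappa_n\,\mathrm{dist}\{x^0,X\}+2(\Gamma\kappa_n+\sqrt M)E.$$

It remains to let $P\to\infty$ and to note that $\|x^{k+1}-x^k\|\le d_k+\varepsilon_k$. □

Let $H_F(x):=\min\{x,F(x)\}$, taken componentwise. The other residuals allowed in [14] are equivalent to this one, and change only the constants in the proof below. The algorithm of [14] takes $c_k=\alpha^k$ and accepts any $x^{k+1}$ with

$$\|H_{F^k}(x^{k+1})\|\le\beta^k\min\{1,\|x^{k+1}-x^k\|\}. \tag{5.2}$$

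**Corollary 5.2** *Let $F$ be monotone and Lipschitz continuous with $X\ne\emptyset$, and let $c_k=\alpha^k$ with $0<\beta<\alpha<1$. Then every sequence satisfying (5.2) has finite length, and*

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac{2B_n}{\sqrt{1-\alpha}}\,\mathrm{dist}\{x^k,X\} \tag{5.3}$$

*for all sufficiently large $k$. Moreover, $\sum_k\|H_F(x^k)\|/\alpha^k<\infty$.*

**Proof.** We use the following error bound of Pang [10]. If $\Phi$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L'$, then every $x$ lies within $(L'+1)\|H_\Phi(x)\|/\mu$ of the solution of NCP($\Phi$).

Let $L$ be a Lipschitz constant of $F$. Applying the bound to $F^k$ and using (5.2), we get

$$\|x^{k+1}-J_{t_k}x^k\|\le(L+2)(\beta/\alpha)^k\min\{1,\|x^{k+1}-x^k\|\}.$$

These errors are summable, so the length is finite by Theorem 5.1.

Let $L_k$ denote the left side of (5.3). Theorem 5.1, applied from iteration $k$ on, gives

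$$L_k\le\frac{B_n}{\sqrt{1-\alpha}}\,\mathrm{dist}\{x^k,X\}+B_{n,\alpha}(L+2)(\beta/\alpha)^kL_k.$$

For large $k$ the coefficient of $L_k$ on the right is at most $1/2$, which proves (5.3). Finally,

$$\|H_F(x^{k+1})\|\le\|H_{F^k}(x^{k+1})\|+\alpha^k\|x^{k+1}-x^k\|\le2\alpha^k\|x^{k+1}-x^k\|,$$

and the last assertion follows. □

The proof of [14, Lemma 3.6] bounds the sum in (5.3) by a problem-dependent multiple of $\alpha^{-k}\mathrm{dist}\{x^k,X\}$, under a local error bound. Corollary 5.2 removes both the error bound and the factor $\alpha^{-k}$, and its constant does not depend on $F$. It also shows that the thresholds $\sqrt{\|H_F(x^k)\|/\alpha^k}$ of [14] are square summable without an error bound.

The identification theorem of [14] uses the error bound once more, to compare $\mathrm{dist}\{x^k,X\}$ with the computable residual. We do not remove that use.

## References

[1] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

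[2] H. Brézis, New results concerning monotone operators and nonlinear semigroups, RIMS Kôkyûroku, 258 (1975).

[3] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, Israel Journal of Mathematics, 29 (1978), 329–345.

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, Journal of Geometric Analysis, 25 (2015), 1211–1239.

[5] A. Daniilidis, O. Ley and S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, Journal de Mathématiques Pures et Appliquées, 94 (2010), 183–199.

[6] G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM Journal on Optimization, 30 (2020), 1905–1921.

[7] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.

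[8] F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, SIAM Journal on Control and Optimization, 22 (1984), 277–293.

[9] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata, 38 (1991), 211–227.

[10] J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, Mathematics of Operations Research, 12 (1987), 474–484.

[11] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM Journal on Control and Optimization, 14 (1976), 877–898.

[12] D. Sarkar and A. Sinha, Improved guarantees for constrained online convex optimization via self-contraction, preprint, 2026. (Cited from memory, for attribution only.)

[13] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, Journal of the London Mathematical Society, 96 (2017), 455–481; arXiv:1707.04922.

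[14] N. Yamashita, H. Dan and M. Fukushima, On the identification of degenerate indices in the nonlinear complementarity problem with the proximal point algorithm, Mathematical Programming, 99 (2004). (Statement numbers refer to the preprint.)
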